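# BEYOND THE KALAI–KLEITMAN BOUND: SHORT PATHS IN POLYHEDRA AND INTEGER HULLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal method that moves along edges cannot be faster than the shortest edge path to an optimum. For a $d$-dimensional polyhedron with $n$ facets, Kalai and Kleitman bounded the length of such a path by $n^{O(\log d)}$ in 1992. We lower the exponent and show that $n^{O(\sqrt{\log d})}$ edges suffice. This holds even if every edge must improve a given linear objective that is bounded on the polyhedron.

The proof is combinatorial. It applies to every neighborhood that remains exact when constraints are fixed, and hence also to augmentation with Gröbner test sets. We further extend it to integer hulls, which may have exponentially many facets. For all $A$ and $b$, the convex hull of $\{x\in\mathbb Z^d: Ax=b,\ 0\le x\le u\}$ has diameter $n^{O(\sqrt{\log n})}$, where now $n=O(d\log(2+\|u\|_\infty))$. All results concern the existence of paths. They give neither a pivot rule nor a polynomial bound.

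## 1. Introduction.

Primal algorithms solve an optimization problem by passing from one feasible solution to a better one. For the integer program

$$\max\{wx : x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb Z^d: Ax=b,\ 0\le x\le u\},\tag{1}$$

Schulz and Weismantel (2002) showed that polynomially many steps suffice if a directed augmentation oracle is available. Their steps cross the interior of the convex hull of $\mathcal F$. They closed by asking whether ordinary augmentation is enough, and they identified a geometric obstacle. An ordinary oracle may return only edges, and no polynomial bound is known on the diameter of the skeleton of $\operatorname{conv}\mathcal F$, or of polytopes in general. The same obstacle arises for the test set algorithms that motivated their work: before asking how to select the steps, one has to know how few steps can suffice.

This paper addresses that obstacle. Throughout, $\log$ has base 2, and $U:=\max\{1,\max_j u_j\}$.

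**Main result.** There is an absolute constant $c$ for which the following statements hold.

- In a pointed polyhedron in $\mathbb R^d$, $d\ge2$, defined by $n$ inequalities, any two vertices are joined by at most $n^{c\sqrt{\log d}}$ edges. For a linear objective that is bounded above, every vertex is joined to an optimal one by at most that many improving edges (Corollary 2.7).
- If a test set is valid for all right-hand sides, and the feasible points of an instance lie in $[0,U]^d$, then an optimum can be reached from any of them by at most $(dU)^{c\sqrt{\log(dU)}}$ augmentations (Corollary 2.8).
- The skeleton of $\operatorname{conv}\mathcal F$ has diameter at most $n^{c\sqrt{\log n}}$, where $n=2d\lceil\log(U+1)\rceil$ (Theorem 3.1). These paths need not be improving.

We have not optimized $c$, which is large. The improvement is asymptotic.

**Related work.** Kalai and Kleitman (1992) proved the diameter bound $n^{\log d+2}$, and Kalai (1992) treated improving paths. The bound was sharpened to $(n-d)^{\log d}$ by Todd (2014) and to $(n-d)^{\log O(d/\log d)}$ by Sukegawa (2019). For recent refinements see Liu et al. (2026) and Benedetti and Menara (2026). To our knowledge, every previous general bound has an exponent of order $\log d$ when, for instance, $n=2d$. Larman's (1970) bound is linear in $n$ but exponential in $d$. Santos (2012) disproved the Hirsch conjecture. Eisenbrand et al. (2010) isolated the connectivity property on which the upper bounds rest, and our bound holds in their abstraction as well. Polynomial bounds are known for bounded subdeterminants (Bonifas et al. 2014) and for circuit walks, which may leave the skeleton (Natura 2026).

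For integer hulls, Naddef (1989) proved the bound $d$ when $U=1$. Kleinschmidt and Onn (1992) extended it to $dU$; see also Del Pia and Michini (2016). This is exponential in the encoding length of $U$. Counting vertices as in Hayes and Larman (1983) and Cook et al. (1992) gives bounds that are exponential in $d$.

We retain Kalai and Kleitman's idea of fixing constraints that occur near both ends of a long path. They fix one constraint at a time, up to $d$ times, until the two ends share none. A factor $O(d)$ in length thereby buys a factor $2$ in the number of constraints. We fix large sets of constraints at once, and we measure progress on $\sqrt{\log d}$ scales simultaneously. A factor $d^{O(1)}$ in length then buys a factor $2^{\sqrt{\log d}}$. Three known tools enter: the correlation inequality of Harris (1960), the entropy argument by which conditioning makes variables nearly independent (see Raghavendra and Tan 2012, Gavalakis and Kontoyiannis 2021), and the count of leaves in a tree of small rank (Ehrenfeucht and Haussler 1989).

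## 2. From exact neighborhoods to short paths.

Section 2.1 states the general theorem and reduces it to a proposition on set systems. The proposition is proved in §§2.2 and 2.3. Applications follow in §2.4.

### 2.1. The main result.

Let $X$ be a finite set of *solutions* with objective $w:X\to\mathbb R$. Each solution $x$ carries a set $S(x)$ of at most $d$ *symbols*, drawn from a ground set of $n$ symbols, where $2\le d\le n$. Distinct solutions carry distinct sets. For a set $Z$ of symbols, put $X_Z=\{x\in X: Z\subseteq S(x)\}$.

A *neighborhood* is a digraph on $X$ whose arcs strictly increase $w$. We call it *exact* if, for every $Z$, each $x\in X_Z$ that does not maximize $w$ on $X_Z$ has an arc to a solution in $X_Z$.

**THEOREM 2.1.** *In an exact neighborhood, every solution has a directed path of length at most $n^{O(\sqrt{\log d})}$ to an optimal solution.*

A *complex* on a finite set $V$ is a nonempty family $D$ of subsets of $V$ that is closed under taking subsets. Its *support* is the union of its members. For $F\in D$, the *link*

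$$D/F=\{G: G\cap F=\emptyset,\ G\cup F\in D\}$$

is a complex contained in $D$.

Let $\mathcal A$ be a family of complexes. Every complex is *$0$-splittable over $\mathcal A$*. For $k\ge1$, a complex $D$ is *$k$-splittable over $\mathcal A$* if there are $D',D''\in\mathcal A$, both contained in $D$, such that $D/F$ is $(k-1)$-splittable over $\mathcal A$ for every $F\in D'\cap D''$. By induction, a complex that contains a $k$-splittable complex is itself $k$-splittable.

For an integer $r\ge4$ we use the parameters

$$h=5r,\qquad \theta=2^{-8r},\qquad \varepsilon=\theta^{18},\qquad K=\varepsilon^{-7}.\tag{2}$$

In particular, $K=2^{O(r)}$.

**PROPOSITION 2.2.** *Let $\mathcal A_0,\dots,\mathcal A_h$ be families of complexes on a set $V$ of $N\ge1$ symbols, and suppose that no member of any of these complexes has more than $2^{r^2}$ elements. Assume that $\mathcal A_h\neq\emptyset$ and that, for $0\le g<h$, every complex in $\mathcal A_{g+1}$ is $K$-splittable over $\mathcal A_g$. Then some complex in $\mathcal A_0$ has fewer than $2^{-r}N$ symbols in its support.*

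We first derive the theorem from the proposition. Call a pair $(Z,Y)$ *admissible* if $Y\subseteq X_Z$ and $Y$ contains no maximizer of $w$ on $X_Z$. For $x\in X_Z$, let $e(x)$ be the length of a shortest directed path within $X_Z$ from $x$ to $X_Z\setminus Y$. It is finite by exactness. The *depth* of the pair is the maximum of $e$. For $Y\ne\emptyset$, the *complex* of the pair is

$$D(Z,Y)=\{F: F\subseteq S(x)\setminus Z\text{ for some }x\in Y\}.$$

The following lemma is the Kalai–Kleitman step, stated for sets of symbols.

**LEMMA 2.3.** *Let $L\ge1$ and $k\ge0$ be integers. If an admissible pair has depth greater than $2kL$, then its complex is $k$-splittable over the complexes of admissible pairs of depth at least $L$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$, let $(Z,Y)$ be the pair, and choose $x^0$ with $e(x^0)>2kL$.

Let $Y'$ be the set of solutions reachable from $x^0$ within $X_Z$ in fewer than $L$ steps. Then $Y'\subseteq Y$, and $(Z,Y')$ has depth at least $L$.

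Let $\beta$ be the largest objective value of a solution with $e(x)\ge L$, and put $Y''=\{x\in Y:w(x)\ge\beta\}$. A directed path can leave $Y''$ only by leaving $Y$, so $(Z,Y'')$ has depth at least $L$. Moreover, $e(x)\le L$ for all $x\in Y''$, because $x$ has an arc within $X_Z$ to a solution of value greater than $\beta$.

Consider $F\in D(Z,Y')\cap D(Z,Y'')$, witnessed by $x'\in Y'$ and $x''\in Y''$. Put

$$Y_F=\{x\in Y\cap X_{Z\cup F}: w(x)<\beta\}.$$

The pair $(Z\cup F,Y_F)$ is admissible because $w(x'')\ge\beta$. We can leave $Y$ from $x^0$ by walking to $x'$, then leaving $Y_F$ within $X_{Z\cup F}$, and then taking at most $L$ further steps. Hence $(Z\cup F,Y_F)$ has depth greater than $2(k-1)L$. By induction its complex is $(k-1)$-splittable, and this complex is contained in $D(Z,Y)/F$. □

PROOF OF THEOREM 2.1. Let $r=\max\{4,\lceil\sqrt{\log d}\,\rceil\}$. For real $N\ge0$, let $f(N)$ be the largest depth of an admissible pair whose complex has at most $N$ symbols in its support, and let $f(N)=0$ if there is no such pair. An empty support forces $|Y|=1$, so $f(N)\le1$ for $N<1$.

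Put $L=f(2^{-r}N)+1$. Suppose that some admissible pair of depth at least $(3K)^hL$ has a support $V$ with $|V|\le N$. Then $V\neq\emptyset$. Let $\mathcal A_g$ consist of those complexes on $V$ that belong to admissible pairs of depth at least $(3K)^gL$. By Lemma 2.3, these families satisfy the hypotheses of Proposition 2.2. We obtain a pair of depth at least $L$ whose support has fewer than $2^{-r}N$ symbols, contrary to the choice of $L$. Therefore

$$f(N)+1\le(3K)^h\bigl(f(2^{-r}N)+1\bigr).$$

Since $(3K)^h=2^{O(r^2)}$, applying this inequality $\lfloor(\log n)/r\rfloor+1$ times gives

$$f(n)\le2^{O(r^2+r\log n)}=n^{O(\sqrt{\log d})}.$$

It remains to take $Z=\emptyset$ and to let $Y$ be the set of nonoptimal solutions. □

### 2.2. Free sets.

In this subsection and the next, $V$ is a fixed set of $N$ symbols, the parameters are those of (2), and members of complexes have at most $2^{r^2}$ elements.

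Two complexes may both have large members without having a large member in common. We therefore need a notion of size that survives intersection. For $\lambda\in\mathbb R_{\ge0}^V$, write $|\lambda|=\sum_v\lambda_v$ and $\lambda^F=\prod_{v\in F}\lambda_v$. Define

$$P_D(\lambda)=\sum_{F\in D}\lambda^F,\qquad \delta_D(\lambda)=|\lambda|-\ln P_D(\lambda).$$

Note that $P_D(\lambda)\ge1$. If each symbol $v$ is drawn an independent Poisson number of times with mean $\lambda_v$, then $e^{-\delta_D(\lambda)}$ is the probability that the sample has no repetitions and belongs to $D$.

**LEMMA 2.4.** *For complexes $D,D'$ and vectors $\lambda,\lambda'\ge0$, the following hold.*

(a) *If $D\subseteq D'$ and $\lambda'\le\lambda$, then $\delta_{D'}(\lambda')\le\delta_D(\lambda)$.*

(b) $\delta_{D\cap D'}(\lambda)\le\delta_D(\lambda)+\delta_{D'}(\lambda)$.

(c) $P_D(\lambda+\lambda')=\sum_{G\in D}(\lambda')^G\,P_{D/G}(\lambda)$.

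PROOF. Enlarging $D$ cannot decrease $P_D$. The partial derivative of $P_D$ with respect to $\lambda_v$ is either $0$ or $P_{D/\{v\}}$, and hence at most $P_D$. This proves (a).

Form a random set by including each $v$ independently with probability $\lambda_v/(1+\lambda_v)$. It lies in $D$ with probability $P_D(\lambda)/\prod_v(1+\lambda_v)$. Harris's (1960) inequality states that two events closed under taking subsets are nonnegatively correlated under a product measure. Thus

$$P_D(\lambda)P_{D'}(\lambda)\le P_{D\cap D'}(\lambda)\prod_v(1+\lambda_v)\le P_{D\cap D'}(\lambda)\,e^{|\lambda|},$$

which is (b). For (c), expand each product $(\lambda+\lambda')^F$. □

We work on the scales

$$q_j=\varepsilon^{1-4j}/N,\qquad j=0,\dots,r.$$

A set $T\subseteq V$ with incidence vector $\mathbf 1_T$ is *$j$-free in $D$* if

$$\delta_D(q_j\mathbf 1_T)\le\varepsilon q_jN.$$

By Lemma 2.4(a), this property is preserved when $T$ shrinks or $D$ grows.

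The support $T$ of $D$ is $0$-free. Indeed, $a:=q_0|T|$ satisfies $a\le q_0N=\varepsilon$, and so $\delta_D(q_0\mathbf 1_T)\le a-\ln(1+a)\le a^2\le\varepsilon q_0N$. On the higher scales, free sets are supplied by the next lemma.

**LEMMA 2.5.** *Let $1\le j\le r$, let $p=\varepsilon^{-2}q_j$, and let $R\subseteq V$ satisfy*

$$\ln P_D(p\mathbf 1_R)\ge2\theta pN.\tag{3}$$

*Then $j<r$, and $R$ contains a set $T$ that is $j$-free in $D$ and has $|T|\ge\theta^8N/4$.*

PROOF. Put $\alpha=\ln(1/\theta)$, so that $\alpha<1/\theta$.

*Step 1: Many large members.* Let $f_m\le N^m$ be the number of sequences of $m$ distinct symbols of $R$ that form a member of $D$. Then $P_D(p\mathbf 1_R)=\sum_m f_mp^m/m!$. Put $m_0=\theta^2pN$.

If $f_m\le(\theta N)^m$ for all $m>m_0$, then $f_m\le\theta^{-m_0}(\theta N)^m$ for all $m$. This gives $\ln P_D(p\mathbf 1_R)\le\alpha m_0+\theta pN<2\theta pN$, contrary to (3). We may therefore fix $m>m_0$ with $f_m>(\theta N)^m$. Since $2^{r^2}\ge m>m_0\ge q_jN$ and $q_rN\ge2^{r^2}$, we have $j<r$.

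*Step 2: A nearly independent block.* Let $(\xi_1,\dots,\xi_m)$ be uniformly distributed over these $f_m$ sequences. Its law is invariant under permuting the positions. With $H$ denoting entropy to base $e$, put

$$a_t=\ln N-H(\xi_{t+1}\mid\xi_1,\dots,\xi_t),\qquad 0\le t<m.$$

These numbers are nonnegative. They are nondecreasing, by symmetry and because conditioning does not increase entropy. Their sum is $m\ln N-\ln f_m<m\alpha$. Hence $a_t\le2\alpha$ for $t\le m/2$.

Consider the integers $k=2q_jN$ and $M=16/(\theta\varepsilon)$. Since $64\varepsilon\le\theta^3$, we have $Mk\le m_0/2<m/2$. Consequently, some $s\in\{0,k,\dots,(M-1)k\}$ satisfies

$$a_s\le2\alpha,\qquad a_{s+k}-a_s\le2\alpha/M\le\varepsilon/8.$$

Given $(\xi_1,\dots,\xi_s)$, let $\nu$ be the conditional law of $(\xi_{s+1},\dots,\xi_{s+k})$. Its $k$ marginals coincide, and we denote them by $\mu$. The quantities $kH(\mu)-H(\nu)$ and $\ln N-H(\mu)$ are nonnegative. Their expectations are $\sum_{i=0}^{k-1}(a_{s+i}-a_s)\le\varepsilon k/8$ and $a_s\le2\alpha$, respectively. Divide each quantity by the bound on its expectation and add the results. The sum has expectation at most $2$, so we can fix $(\xi_1,\dots,\xi_s)$ such that

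$$kH(\mu)-H(\nu)\le\varepsilon k/4,\qquad \ln N-H(\mu)\le4\alpha.\tag{4}$$

*Step 3: The free set.* Every sequence in the support of $\nu$ lists a $k$-element member of $D$. By Jensen's inequality and (4),

$$k!\sum_{F\in D,\ |F|=k}\mu^F\ \ge\ \mathbb E_\nu\!\left[\frac{\mu^{\otimes k}}{\nu}\right]\ \ge\ e^{H(\nu)-kH(\mu)}\ \ge\ e^{-\varepsilon k/4}.$$

Thus $P_D(k\mu)\ge e^{-\varepsilon k/4}k^k/k!$. Using $k!\le e\,k^{k+1/2}e^{-k}$ and $k\ge2\varepsilon^{-3}\ge16\varepsilon^{-2}$, we obtain

$$\delta_D(k\mu)\le\frac{\varepsilon k}4+1+\frac{\ln k}2\le\frac{\varepsilon k}4+\sqrt k\le\frac{\varepsilon k}2=\varepsilon q_jN.$$

Let $T=\{v:\mu_v\ge1/(2N)\}\subseteq R$. Then $q_j\mathbf 1_T\le k\mu$, so $T$ is $j$-free by Lemma 2.4(a). Finally, $\mu(T)\ge1/2$ and

$$H(\mu)\le\ln2+\mu(T)\ln|T|+(1-\mu(T))\ln N.$$

Together with (4), this gives $\ln(N/|T|)\le8\alpha+2\ln2$, as required. □

For every complex $D$ we now fix families $\mathcal B_0(D),\dots,\mathcal B_r(D)$. The family $\mathcal B_0(D)$ consists of the support of $D$ alone. For $j\ge1$, start with $R=V$. As long as (3) holds, take a set $T$ from Lemma 2.5, put it into $\mathcal B_j(D)$, and delete it from $R$.

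Let $B_j(D)$ be the union of the sets in $\mathcal B_j(D)$, and put $\kappa=\varepsilon^{-6}$, so that $\varepsilon^{-2}q_{j+1}=\kappa q_j$. The construction has three properties.

- **(B1)** $\mathcal B_j(D)$ consists of at most $4\theta^{-8}$ sets, each of which is $j$-free in $D$.
- **(B2)** $B_0(D)$ is the support of $D$, and $B_r(D)=\emptyset$.
- **(B3)** For $0\le j<r$, we have $\ln P_D\bigl(\kappa q_j\mathbf 1_{V\setminus B_{j+1}(D)}\bigr)<2\theta\kappa q_jN$.

### 2.3. Splitting on all scales.

The next lemma is the heart of the proof. It finds a split in which almost every symbol that is free on both sides is free on the next scale in the parent. One split achieves this for all scales at once.

**LEMMA 2.6.** *Let $D$ be $K$-splittable over $\mathcal A$. There are $D',D''\in\mathcal A$, both contained in $D$, and a set $W\subseteq V$ with $|W|\le4r\theta N$ such that the following holds. If $0\le j<r$, $T'$ is $j$-free in $D'$, and $T''$ is $j$-free in $D''$, then*

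$$\bigl|(T'\cap T'')\setminus(B_{j+1}(D)\cup W)\bigr|<4\varepsilon N.\tag{5}$$

PROOF. Consider the following procedure.

1. Set $C:=D$, and set $\lambda_j:=\kappa q_j\mathbf 1_{V\setminus B_{j+1}(D)}$ for $0\le j<r$.
2. Take $D',D''\in\mathcal A$ that witness the splittability of $C$, and put $E:=D'\cap D''$.
3. Look for an index $j<r$ and a set $T$ with $|T|\ge4\varepsilon N$ such that $\lambda_j$ is positive on $T$ and $T$ is $j$-free in both $D'$ and $D''$. If there is none, STOP.
4. Choose $G\in E$ that minimizes $P_{C/G}(\lambda_j-q_j\mathbf 1_T)$. Set $C:=C/G$ and $\lambda_j:=\lambda_j-q_j\mathbf 1_T$. GOTO 2.

The entries of $\lambda_j$ remain nonnegative multiples of $q_j$. After $i\le K$ executions of Step 4, the complex $C$ is contained in $D$ and is $(K-i)$-splittable.

Consider one execution of Step 4. By Lemma 2.4(b),

$$\ln P_E(q_j\mathbf 1_T)\ge q_j|T|-2\varepsilon q_jN\ge q_j|T|/2.$$

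Since $E\subseteq C$, Lemma 2.4(c) and the choice of $G$ give

$$P_C(\lambda_j)\ge P_E(q_j\mathbf 1_T)\,P_{C/G}(\lambda_j-q_j\mathbf 1_T).$$

Thus the potential $\ln P_C(\lambda_j)$ drops by at least $q_j|T|/2$. The potentials of the other scales do not increase, because $C/G\subseteq C$.

All potentials are nonnegative. By (B3), the sets $T$ used on scale $j$ therefore have total size less than $4\theta\kappa N$. Each has at least $4\varepsilon N$ elements, so Step 4 is executed fewer than $r\theta\kappa/\varepsilon=r\theta K<K$ times altogether. Hence Step 2 is always possible, and the procedure stops.

Let $W$ consist of the symbols whose entry in some $\lambda_j$ was initially positive and is finally zero. Such a symbol lay in $\kappa$ of the sets used on that scale, so $|W|\le4r\theta N$. Take the final $D'$ and $D''$. The set in (5) is $j$-free in both, and $\lambda_j$ is positive on it. Since the procedure stopped, (5) holds. □

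PROOF OF PROPOSITION 2.2. We label a complete binary tree of height $h$. The root receives a complex in $\mathcal A_h$. If a node $c$ of height $g+1$ has received $D_c\in\mathcal A_{g+1}$, then its children receive the two complexes in $\mathcal A_g$ given by Lemma 2.6. Let $W_c$ be the accompanying set. The complexes decrease along every path from the root.

Call a symbol *exceptional* if it lies in some $W_c$ or in some set

$$(T'\cap T'')\setminus\bigl(B_{j+1}(D_c)\cup W_c\bigr).\tag{6}$$

Here $j<r$, $T'\in\mathcal B_j(D_a)$, and $T''\in\mathcal B_j(D_b)$, where the nodes $a$ and $b$ lie in the subtrees of different children of $c$. The sets $T'$ and $T''$ are also $j$-free in the complexes of these children. Each set (6) therefore has fewer than $4\varepsilon N$ elements.

The nodes $a$ and $b$ determine $c$. By (B1), the fraction of exceptional symbols is at most

$$2^h\cdot4r\theta+r\bigl(2^{h+1}\cdot4\theta^{-8}\bigr)^2\cdot4\varepsilon=4r\,2^{-3r}+256r\,2^{-6r}\le2^{-r-1}.$$

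Fix a symbol $v$ that is not exceptional. Define the *rank* of a node $c$ as the largest $j$ such that $v\in B_j(D_a)$ for some node $a$ in the subtree of $c$, including $c$ itself. If there is no such $j$, the rank is $-1$. By (B2), all ranks are less than $r$.

The rank of a child does not exceed that of its parent. If both children of $c$ have rank $j\ge0$, then $v\in B_{j+1}(D_c)$, because $v$ is not exceptional. So a node of rank $j\ge0$ has at most one child of rank $j$.

It follows by induction that below a node of height $g$ and rank $j$, at most $(3/2)^g2^j$ leaves have $v$ in their support. Indeed, there is no such leaf if $j=-1$, the claim is clear for $g=0$, and the induction step is

$$(3/2)^{g-1}(2^j+2^{j-1})=(3/2)^g2^j.$$

The fraction of all leaves that have $v$ in their support is thus at most $(3/4)^{5r}2^{r-1}<2^{-r-1}$.

Adding the exceptional symbols, we find that the average support of a leaf has fewer than $2^{-r}N$ elements. The complexes at the leaves belong to $\mathcal A_0$. □

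### 2.4. Examples.

**Linear programming.** Here the symbols are the tight inequalities.

**COROLLARY 2.7.** *Let $Q\subseteq\mathbb R^d$, $d\ge2$, be a pointed polyhedron defined by $n$ inequalities, and let $wx$ be bounded above on $Q$. Every vertex is joined to an optimal vertex by at most $n^{O(\sqrt{\log d})}$ improving edges. The diameter of $Q$ obeys the same bound.*

PROOF. Suppose first that exactly $d$ inequalities are tight at every vertex $x$, and let $S(x)$ be the set of these inequalities. Each $X_Z$ is the vertex set of a face. A vertex that is not optimal on a face has an improving edge in that face, and this edge is bounded. Theorem 2.1 applies.

In general, relax the $i$th inequality by $\eta^i$ for a sufficiently small $\eta>0$. The perturbed system is nondegenerate, and its feasible bases are feasible for $Q$. For any objective, its optimal bases are optimal for $Q$. In particular, every vertex of $Q$ arises from one of its feasible bases. An improving pivot of the perturbed system either keeps the vertex of $Q$ or follows an improving edge of $Q$. So the bound carries over.

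For the diameter, choose $w$ so that the target vertex is the unique optimum. □

**Test sets.** Write the program as $\max\{wx:Ax=b,\ x\in\mathbb Z^d_{\ge0}\}$, using slack variables for any upper bounds. A set $\mathcal T$ is a *test set for all right-hand sides* if, for every $b$, each feasible nonoptimal $x$ admits a $z\in\mathcal T$ such that $x+z$ is feasible and better. For generic $w$, the corresponding Gröbner basis of the toric ideal of $A$ is such a set (Thomas 1995).

**COROLLARY 2.8.** *Let $\mathcal T$ be a test set for all right-hand sides. If the feasible points for $b$ lie in $[0,U]^d$, then each of them is joined to an optimum by at most $(dU)^{O(\sqrt{\log(dU)})}$ augmentations from $\mathcal T$.*

PROOF. We may assume that $dU\ge2$. Put $S(x)=\{(j,i):1\le i\le x_j\}$. Each $X_Z$ consists of the feasible points $x\ge l$ for some integral $l\ge0$. Applying the test set property to $x-l$ and $b-Al$ shows that the neighborhood is exact. □

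**Abstract polytopes.** Eisenbrand et al. (2010) consider graphs whose nodes are $d$-subsets of an $n$-set and in which every nonempty $X_Z$ induces a connected subgraph. These include the dual graphs of normal simplicial complexes. Let $w$ be the distance from a fixed node, and keep the arcs along which $w$ increases. If $x$ is not optimal in $X_Z$, then connectivity gives some $y\in X_Z$ with $w(y)=w(x)+1$. After adding an arc $(x,y)$ for every pair with $w(y)=w(x)+1$, we therefore have an exact neighborhood in which each arc gains exactly $1$. By Theorem 2.1, these graphs also have diameter $n^{O(\sqrt{\log d})}$.

## 3. The integer hull.

Corollary 2.7 says little about the convex hull of the set $\mathcal F$ in (1), since this polytope may have exponentially many facets. Nevertheless, Proposition 2.2 applies if the symbols record the orders of magnitude of the slacks.

**THEOREM 3.1.** *Let $\mathcal F=\{x\in\mathbb Z^d:Ax=b,\ 0\le x\le u\}$ be nonempty, and let $n=2d\lceil\log(U+1)\rceil$. The skeleton of $Q=\operator{conv}\mathcal F$ has diameter at most $n^{O(\sqrt{\log n})}$.*

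We prepare the proof with two facts. Let $s_1,\dots,s_{2d}$ be the affine functions $x_j+1$ and $u_j-x_j+1$. They take values in $[1,U+1]$ on $Q$. Put

$$\Lambda(x)=\sum_j\ln s_j(x),\qquad \Lambda_x(y)=\sum_j\frac{s_j(y)}{s_j(x)}.$$

Then $0\le\Lambda\le n$ on $Q$, and $\Lambda_x$ is affine.

The first fact uses the reflection argument of Hayes and Larman (1983). If $x\ne y$ are vertices of $Q$, then $2x-y\notin\mathcal F$. This integral point satisfies the equations, so it violates a bound by at least $1$. Equivalently, $s_j(y)\ge2s_j(x)$ for some $j$. The function $\zeta-1-\ln\zeta$ is nonnegative, and it exceeds $1/4$ for $\zeta\ge2$. Hence

$$\Lambda(y)-\Lambda(x)\le\Lambda_x(y)-\Lambda_x(x)-\tfrac14.\tag{7}$$

For the second fact, fix a vertex of $Q$, and let the *time* $t(x)$ of a vertex $x$ be its distance from the fixed vertex. For an affine function $\ell$, let $\varphi_\ell(t)$ be the minimum of $\ell$ over the vertices of time $t$. The vertices with $\ell(x)\le\beta$ induce a connected subgraph, since each has a decreasing path to the face that minimizes $\ell$. Therefore

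$$\{t:\varphi_\ell(t)\le\beta\}\text{ is an interval of integers.}\tag{8}$$

A *window* is a pair $(\ell,J)$, where $J$ is a nonempty interval of times and $0\le\varphi_\ell\le1$ on $J$. Its vertex set is

$$X(\ell,J)=\{x:t(x)\in J,\ \ell(x)\le2\}.$$

The *spread* of $s_j$ in the window is the ratio of its maximum to its minimum on this set. We show that windows with small spreads are short, and that the spreads can be reduced without losing much length.

**LEMMA 3.2.** *If all spreads in a window $(\ell,J)$ are at most an integer $\sigma$, then $|J|\le256n^2\sigma^2$.*

PROOF. Write $X=X(\ell,J)$, $\mu=1/(2n\sigma)$, and $\mu'=\mu/(4n\sigma)$. Let $z$ minimize $\ell+\mu\Lambda$ on $X$, and put $f=\ell+\mu\Lambda_z$. By (7),

$$f(x)\ge f(z)+\mu/4\qquad\text{for all }x\in X\setminus\{z\}.$$

For such an $x$ we have $\mu'(\Lambda_x(z)-\Lambda_x(x))<\mu'n\sigma=\mu/4$. So the affine function $f+\mu'\Lambda_x$ is smaller at $z$ than at $x$, and hence it is smaller at some neighbor of $x$ in the skeleton. By (7), moving to this neighbor decreases $\Theta:=f+\mu'\Lambda$ by more than $\mu'/4$.

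Put $M=8/\mu'=64n^2\sigma^2$. Take a time in $J$ at distance at least $M$ from both ends, and a vertex of that time with $\ell\le1$. At this vertex, $\Theta\le1+\mu n\sigma+\mu'n\le2$. Repeat the move until $z$ is reached. During the first $M$ moves the time stays in $J$, and $0\le\ell\le\Theta\le2$. Thus the walk stays in $X$. It must reach $z$ in fewer than $M$ moves, since otherwise $\Theta$ would become negative.

Every time in $J$ is therefore at distance less than $M$ from an end of $J$ or from $t(z)$. This gives $|J|\le4M$. □

Let $r=\max\{4,\lceil\sqrt{\log n}\,\rceil\}$, take $h$ and $K$ from (2), and put

$$\gamma=(2K)^{-h},\qquad \Gamma=2n/\gamma,\qquad \rho=\Gamma^h.$$

Write the spread of $s_j$ in a window as $\rho^{R_j}$. The *weight* of the window is the sum of those $R_j$ that exceed $4$. It is at most $n$.

**LEMMA 3.3.** *Let $(\ell_0,J_0)$ be a window of weight $\omega>0$, and suppose that $|J_0|\ge(3K)^hL$ for an integer $L\ge1$. Then there is a window $(\ell^*,J^*)$ of weight at most $2^{-r/2}\omega$ with $|J^*|\ge\gamma L/10$.*

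PROOF. *Step 1: Symbols and complexes.* Let $a_j$ be the minimum of $s_j$ on $X(\ell_0,J_0)$. Let $V$ consist of the pairs $(j,i)$ with $R_j>4$ and $1\le i\le\lceil R_j\rceil$. Then $N=|V|$ satisfies $N\le5\omega/4$ and $N\le n\le2^{r^2}$.

For $0\le g\le h$, a vertex $x$ *holds $(j,i)$ at height $g$* if

$$s_j(x)\le\tau_g(j,i):=a_j\rho^{i-1}\Gamma^g.$$

It holds a set of symbols if it holds each of them. The condition becomes weaker as $g$ increases.

Put $e_g=(2K)^g\gamma$ and $L_g=(3K)^gL$. A *state of height $g$* is a tuple $(\ell,\beta,J,Z)$ with the following properties.

- The function $\ell$ is affine, and $\ell\ge\ell_0$ on $Q$.
- The set $J\subseteq J_0$ is an interval with $|J|\ge L_g$.
- We have $\varphi_\ell\le\beta$ on $J$, and $\beta+e_g\le2$.
- Every vertex in the *region* $\{x:t(x)\in J,\ \ell(x)\le\beta+e_g\}$ holds the set $Z\subseteq V$ at height $h$.

The region is a nonempty subset of $X(\ell_0,J_0)$. The *complex* of the state consists of the subsets of $V\setminus Z$ that are held at height $g$ by some vertex in the region. Let $\mathcal A_g$ be the family of these complexes. The state $(\ell_0,1,J_0,\emptyset)$ shows that $\mathcal A_h\ne\emptyset$.

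*Step 2: Splittability.* Let $(\ell,\beta,J,Z)$ be a state of height $g+1$ with complex $D$. We prove the following claim by induction on $k=0,\dots,K$.

> Let $\ell'\ge\ell$ on $Q$ be affine, and let $J'\subseteq J$ be an interval with $|J'|>2kL_g$. Suppose that $\varphi_{\ell'}\le\beta':=\beta+2(K-k)e_g$ on $J'$. Suppose also that every vertex with time in $J'$ and $\ell'\le2$ holds a set $G\subseteq V\setminus Z$ at height $g+1$. Then $G\in D$, and $D/G$ is $k$-splittable over $\mathcal A_g$.

There is a vertex with time in $J'$ and $\ell'\le\beta'\le\beta+e_{g+1}$. It lies in the region and holds $G$, so $G\in D$. This settles the case $k=0$.

For $k\ge1$, let $J_1$ and $J_2$ consist of the first and the last $L_g$ times of $J'$, respectively. Since $\beta'+e_g\le\beta+e_{g+1}$, the two tuples $(\ell',\beta',J_i,Z\cup G)$ are states of height $g$. Their regions lie in the given region, and their complexes $D_1,D_2$ are contained in $D/G$.

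For $F\in D_1\cap D_2$, put

$$\ell''=\ell'+\frac\gamma n\sum_{(j,i)\in F}\frac{s_j}{\tau_g(j,i)},\qquad J''=J'\setminus(J_1\cup J_2).$$

The vertices that witness $F\in D_1$ and $F\in D_2$ satisfy $\ell''\le\beta'+e_g+\gamma\le\beta'+2e_g$. By (8), $\varphi_{\ell''}\le\beta'+2e_g$ on $J''$.

A vertex with time in $J''$ and $\ell''\le2$ satisfies $0\le\ell_0\le\ell'\le2$. It therefore holds $G$ at height $g+1$. It also satisfies

$$s_j\le(2n/\gamma)\,\tau_g(j,i)=\tau_{g+1}(j,i)\qquad\text{for all }(j,i)\in F.$$

The induction hypothesis applies to $\ell''$, $J''$, and $G\cup F$. It shows that $(D/G)/F$ is $(k-1)$-splittable, which proves the claim. Taking $k=K$, $\ell'=\ell$, $J'=J$, and $G=\emptyset$, we conclude that $D$ is $K$-splittable over $\mathcal A_g$.

*Step 3: The new window.* Proposition 2.2 now gives a state $(\ell,\beta,J,Z)$ of height $0$ whose complex has fewer than $2^{-r}N$ symbols in its support.

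On $J$, the values of $\varphi_\ell$ lie in $[0,2]$. Cover this range by at most $5/\gamma$ intervals of the form $(a,a+\gamma/2]$. By (8), the preimage of each is a union of at most two intervals of times. So there are a number $a<\beta$ and an interval $J^*\subseteq J$ with $|J^*|\ge\gamma L/10$ on which $a<\varphi_\ell\le a+\gamma/2$.

Put $\ell^*=2(\ell-a)/\gamma$. Then $(\ell^*,J^*)$ is a window. Its vertices satisfy $\ell\le a+\gamma\le\beta+e_0$, so they lie in the region of the state.

Suppose that $s_j$ has spread $\rho^{R_j^*}$ in the new window, where $R_j^*>4$. Then $R_j>4$ as well. There are at least $R_j^*-2\ge R_j^*/2$ integers $i$ with

$$\min s_j\le a_j\rho^{i-1}\quad\text{and}\quad a_j\rho^i<\max s_j,$$

where the extrema are taken over $X(\ell^*,J^*)$. Each such $(j,i)$ belongs to $V$. It is not in $Z$, by the second inequality, and some vertex of the region holds it at height $0$, by the first. So it belongs to the support of the complex. The new weight is therefore at most

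$$2\cdot2^{-r}N\le\tfrac52\,2^{-r}\omega\le2^{-r/2}\omega.\qquad\square$$

PROOF OF THEOREM 3.1. Start with $\ell=0$ and the interval of all times. Apply Lemma 3.3 with the largest possible $L$, and repeat until the weight is zero or the interval has fewer than $(3K)^h$ elements.

A positive weight exceeds $4$, so there are at most $\lceil2(\log n)/r\rceil$ applications. Each shortens the interval by a factor of at most $20(3K)^h/\gamma=2^{O(r^2)}$. By Lemma 3.2, the final interval has at most $\max\{(3K)^h,\,256n^2\rho^8\}$ elements.

Since $r^2=O(\log n)$, we have $\Gamma=n^{O(1)}$ and $\rho=n^{O(r)}$. The initial interval thus has $n^{O(r)}$ elements. The vertex from which time is measured was arbitrary, and the theorem follows. □

## 4. Concluding remarks.

The exponent $\log d$ in the Kalai–Kleitman bound is not forced by the connectivity of faces. The same property yields the exponent $\sqrt{\log d}$, for polyhedra and for exact neighborhoods in general. For the integer hulls considered by Schulz and Weismantel (2002), the number of facets can be replaced by a quantity of order $d\log(U+1)$.

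The square root arises from a balance. With $r$ scales, consecutive scales must differ by a factor of about $d^{1/r}$. The tree in the proof of Proposition 2.2 has $2^{O(r)}$ nodes, so the errors in Lemma 2.6 must be as small as $2^{-O(r)}$. Both quantities enter the cost $K$ of a single split. A smaller exponent by this method would require a better treatment of free sets that occupy only a small fraction of the symbols.

Two questions remain open. We do not know whether the diameters of polytopes and of integer hulls are polynomially bounded. Nor do we know how to find the paths whose existence is proved here in a comparable amount of time, since the proofs use exact distances in the underlying graphs.
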